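\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{df}{Definition}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Good}{\mathsf{good}}
\newcommand{\Near}{\mathsf{near}}
\newcommand{\DYN}{\textsc{Dynamic Resiliency}}
\newcommand{\DEC}{\textsc{Decremental Resiliency}}
\newcommand{\STAT}{\textsc{Static Resiliency}}
\newcommand{\QUANT}{\textsc{Quantitative Resiliency}}
\newcommand{\VS}{\textsc{Vector Selection}}

\title{Dichotomies for dynamic and decremental workflow resiliency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A workflow is resilient if it can be completed, in accordance with its security policy, although up to $t$ users are absent. When absences are revealed during execution, resiliency is defined by one of two games due to Wang and Li. Absent users may return in the dynamic game and never return in the decremental game. We determine when these games are fixed-parameter tractable (FPT) in the number $k$ of steps alone, with $t$ unrestricted.

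Our constraints are Boolean combinations of equalities, binary relations between users, and memberships of at most $k$ roles. The relations come from an arbitrary class of organizations that is closed under removing users. Assuming $\mathrm{FPT}\ne\mathrm{W[1]}$, we prove that dynamic resiliency is FPT if and only if the class is \emph{near-uniform}: the relations are determined by a bounded number of user labels, apart from exceptions that form a graph of bounded degree. The same dichotomy holds for the optimal probability of completion under independent absences with role-dependent probabilities. Under the non-uniform version of the assumption, decremental resiliency is FPT if and only if the class is \emph{cellular}: the exceptions form components of bounded size. In particular, one equivalence relation or one linear order makes both games W[1]-hard.

We also show that decremental resiliency is polynomial for every fixed $k$, for all efficiently checkable constraints. For user-independent constraints we solve the dynamic game in time $O^*(2^{k^2/4+O(k\log k)})$ and the decremental game in time $O^*(2^{k^2+O(k\log k)})$. Neither can be solved in time $O^*(2^{(1/4-\varepsilon)k^2})$ under the Strong Exponential Time Hypothesis. Static resiliency, by contrast, needs doubly exponential time in $k$ under the Exponential Time Hypothesis.
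\end{abstract}

\section{Introduction}\label{sec:intro}

Many organizations run their business processes as workflows, in which a set of steps is shared out among users. An authorization policy says who may perform each step, and constraints restrict the combinations of users that may appear in one execution. An insurer might require, for instance, that a claim is assessed by one user, reviewed by another from the same department, and paid by someone senior to both. The Workflow Satisfiability Problem (WSP) asks whether some assignment of users to steps meets all such requirements.

A satisfiable workflow may still fail when people are away. In our example, the choice of assessor commits the insurer to one department, and the claim is stuck if that department's reviewers then fall ill. Wang and Li~\cite{WaLi} formalized this risk as a game against an adversary who removes up to $t$ users. The removals precede the execution (\emph{static} resiliency), accumulate during it (\emph{decremental} resiliency), or are chosen afresh before every step (\emph{dynamic} resiliency). They proved that the last two problems are PSPACE-complete.

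Real workflows have few steps, so the usual response to such hardness is to seek algorithms that are fixed-parameter tractable (FPT) in the number $k$ of steps. For WSP this has succeeded with user-independent (UI) constraints~\cite{Cohen}, with departments~\cite{ClassInd} and with many seniority orders~\cite{Seniority}. Crampton, Gutin, Karapetyan and Watrigant~\cite{CGKW} began the corresponding study of resiliency, for UI constraints and the parameter $k+t$. They also asked for useful quantitative measures of resiliency that can be computed efficiently. Fong~\cite{Fong} objected that $t$ is not small, since one may wish to survive the loss of five percent of the staff. Moreover, as we explain in Section~\ref{sec:related}, the algorithms of~\cite{CGKW} decide variants of the games in which all absences are announced in advance.

In this paper, we ask for which relations between users the games themselves are FPT in $k$ alone. We answer the question for every class of organizations that is closed under the departure of users. Constraints may be any Boolean combinations of equalities, the organization's binary relations and memberships of at most $k$ roles. The two games turn out to have different boundaries, and both boundaries exclude organizations for which WSP is tractable. Table~\ref{tab} gives some examples.

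\begin{table}[ht]\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Relation between users & Static & Decremental & Dynamic\\
\midrule
none (UI constraints) & $2^{2^{\Theta(k)}}$ & $2^{\Theta(k^2)}$ & $2^{(1/4+o(1))k^2}$\\
same team, teams of bounded size & FPT & FPT & FPT\\
adjacency in disjoint paths & FPT & coW[1]-hard & FPT\\
adjacency in a graph of degree $\le3$ & coNP-hard for $k=2$ & coW[1]-hard & FPT\\
same department, or linear seniority & FPT & W[1]-hard & W[1]-hard\\
\bottomrule
\end{tabular}
\caption{Resiliency parameterized by $k$. The lower bounds in the first row assume the (Strong) Exponential Time Hypothesis. The coW[1]-hardness results use roles in constraints. Below the first row, the static column follows from known results (Section~\ref{sec:examples}).}\label{tab}
\end{table}

Our contributions are the following:
\begin{itemize}
\item a dichotomy for dynamic resiliency, which is FPT on near-uniform classes and W[1]-hard on all others (Theorem~\ref{thm:dyn});
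\item the same dichotomy for quantitative resiliency, when absences are independent and their probabilities are determined by roles (Theorem~\ref{thm:dyn});
\item a dichotomy for decremental resiliency, which is FPT on cellular classes and hard on all others, in some cases under non-uniform reductions (Theorem~\ref{thm:dec});
\item a canonical optimal strategy for the decremental adversary, which makes that game polynomial for fixed $k$ under any efficiently checkable constraints (Theorem~\ref{thm:xp});
\item for UI constraints, algorithms and conditional lower bounds that show the static problem to be exponentially harder than either game (Theorems~\ref{thm:ui}--\ref{thm:static}).
\end{itemize}

Section~\ref{sec:defs} contains definitions and a discussion of earlier work. In Section~\ref{sec:games}, we derive recurrences for the games. We prove the dichotomies in Section~\ref{sec:dich} and treat UI constraints in Section~\ref{sec:ui}. Section~\ref{sec:conc} lists open questions, and two auxiliary proofs appear in the appendices.

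\section{Definitions and related work}\label{sec:defs}

We write $[m]$ for $\set{1,\dots,m}$, and $O^*$ hides factors polynomial in the input size. A problem is FPT if it can be solved in time $O^*(f(k))$ for a computable function $f$.

\subsection{Workflows and organizations}

Fix a finite list of names for binary relations.

\begin{df}
An \emph{organization} is a finite set $U$ of users together with one binary relation on $U$ for each name. A \emph{sub-organization} is obtained by removing users. A class of organizations is \emph{hereditary} if it is closed under isomorphisms and sub-organizations.
\end{df}

For $u,v\in U$, let $\chi(u,v)$ record whether $u=v$, which relations contain $(u,v)$, and which contain $(v,u)$. Thus $\chi$ describes the organization and takes values in a fixed finite set $\Gamma$. Note that $\chi(u,v)$ determines $\chi(v,u)$.

\begin{df}
A \emph{schema} $W=((S,<),U,A,C)$ consists of a partially ordered set of $k$ steps, a set of $n$ users, a set $A(s)\subseteq U$ of authorized users for each step $s$, and a set $C$ of constraints, which are conditions on functions $\pi:S\to U$. Such a function is a \emph{valid plan} if it satisfies every constraint and $\pi(s)\in A(s)$ for all $s$.

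A schema \emph{over an organization} also lists at most $k$ subsets of $U$, called \emph{roles}. Its constraints are Boolean formulas in the atoms
\[
\pi(s)=\pi(s'),\qquad (\pi(s),\pi(s'))\in\rho,\qquad \pi(s)\in R,
\]
where $\rho$ is a relation of the organization and $R$ is a role.
\end{df}

This language contains the relation-based constraints of Wang and Li~\cite{WaLi}. A constraint is \emph{user-independent} if it is invariant under all permutations of $U$, or equivalently if it can be written using equality atoms only. Our algorithms only ever evaluate constraints on plans, so they work with any representation for which this takes polynomial time.

\subsection{Resiliency}

A \emph{partial plan} assigns authorized users to a downward closed set of steps, which we call \emph{executed}. A step is \emph{ready} if it is minimal among the unexecuted steps. A pair $(s,u)$ is a \emph{move} if $s$ is ready and $u\in A(s)$, and we write $\pi[s\mapsto u]$ for the resulting partial plan.

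\begin{df}[\cite{WaLi}]
Let $0\le t<n$. A schema is \emph{statically $t$-resilient} if every set of at most $t$ users is avoided by some valid plan.

The \emph{dynamic game} starts from the empty plan and has $k$ rounds. In each round, Player~2 chooses a set $D$ of at most $t$ absent users, and then Player~1 makes a move $(s,u)$ with $u\notin D$. She wins if she can always move and the final plan is valid. In the \emph{decremental game}, each set $D$ must also contain the previous one. The schema is \emph{dynamically} (\emph{decrementally}) \emph{$t$-resilient} if Player~1 has a winning strategy in the respective game.
\end{df}

Wang and Li stop the game as soon as a constraint is violated. This is equivalent, because a violation cannot be undone. Clearly, dynamic resiliency implies decremental resiliency. We call the three decision problems \STAT, \DYN{} and \DEC. The integer $t$ is part of the input, and the parameter is always $k$. In a problem \emph{over $\CC$}, the input includes an organization that is promised to belong to the class $\CC$.

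We also consider a probabilistic version, in the spirit of Mace, Morisset and van Moorsel~\cite{Mace}. Each user $u$ has a rational absence probability $\theta_u$, and users with the same roles have the same probability. In the dynamic game, we replace Player~2 by chance: $u$ is absent with probability $\theta_u$, independently of other users and other rounds. \QUANT{} asks for the largest probability with which Player~1 can win.

\subsection{Related work}\label{sec:related}

\subsubsection{Algorithms for satisfiability and resiliency}

WSP with UI constraints is FPT~\cite{Cohen}. It can be solved in time $O^*(2^{k\log_2k})$ (see~\cite{CGKW}), and this is conditionally optimal~\cite{GuWa}. Fong~\cite{Fong} proved that static resiliency is $\Pi_2^p$-complete. Zavatteri and Vigan\`o~\cite{ZaVi} solved the games by controller synthesis. FPT algorithms are known for several other resiliency problems in which the adversary moves only once~\cite{CGW,CGKoW}.

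The closest work is Section~5 of Crampton \emph{et al.}~\cite{CGKW}. Their algorithms, with parameter $k+t$, test whether every admissible sequence of sets of absent users is compatible with some valid plan. Their Theorems~3 and~5 (in the arXiv numbering) state that this condition characterizes dynamic and decremental resiliency. The condition is necessary. It is not sufficient, because it lets Player~1 see later absences.

To see this, take steps $s_1<s_2$, three users authorized for both, the constraint $\pi(s_1)=\pi(s_2)$, and $t=1$. In any sequence of absences some user is present in both rounds, so the condition holds. Yet Player~2 wins either game by waiting and then removing $\pi(s_1)$. The static result of~\cite{CGKW} is unaffected, and we do not use the other two.

\subsubsection{Hereditary classes and counting}

The classes in our dichotomies are known from other contexts. Gajarsk\'y \emph{et al.}~\cite{Gajarsky} introduced near-uniform graph classes and showed how to decompose them; Lemma~\ref{lem:decomp} adapts their result to several directed relations. Closely related divisions govern the growth rates of hereditary classes~\cite{BBW,LaTe}. In model theory the corresponding notions are mutual algebraicity and cellularity, and our separation of the hard classes into two cases follows a strategy described by Braunfeld and Laskowski~\cite{BrLa}.

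Kuske and Schweikardt~\cite{KuSc} proved that first-order logic with counting is FPT on structures of bounded degree. Our algorithm for the dynamic game on near-uniform classes rests on the same locality principle. Grohe and Schweikardt~\cite{GrSc} showed that this logic is intractable on trees and on ordered words. Our hardness results must instead use the rules of one fixed game, and must apply to every class beyond the boundary.

Finally, for fixed $k$ and $t$ both games are first-order definable. With parameter $k+t$ they are therefore FPT on all monadically dependent graph classes, by a recent theorem of Dreier, M\"ahlmann and Toru\'nczyk~\cite{DMT}. Those classes include organizations divided into departments, for which we show that $t$ cannot be dropped from the parameter unless $\mathrm{FPT}=\mathrm{W[1]}$.

\section{Solving the resiliency games}\label{sec:games}

In this section the constraints are arbitrary. In the dynamic game, Player~2 can block $t$ users and no more. Hence an incomplete partial plan $\pi$ is winning for Player~1 if and only if
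\begin{equation}\label{eq:dyn}
\bigl|\set{u:\pi[s\mapsto u]\text{ is winning for some move }(s,u)}\bigr|>t.
\end{equation}
There is a similar formula for the optimal probability $V(\pi)$ of winning from $\pi$. Let $v(u)$ be the maximum of $V(\pi[s\mapsto u])$ over the moves $(s,u)$, or $0$ if there is no such move. If $v(u_1)\ge\dots\ge v(u_n)$, then
\begin{equation}\label{eq:quant}
V(\pi)=\sum_{i=1}^n v(u_i)\,(1-\theta_{u_i})\prod_{j<i}\theta_{u_j}.
\end{equation}

The decremental game has exponentially many positions even for fixed $k$, since a position $(\pi,D)$ includes the set $D$ of users removed so far. We show that Player~2 nevertheless has only one choice worth considering. Call $(\pi,D)$, where $|D|\le t$, \emph{winning} if Player~1 can force a win from it with Player~2 to move. For incomplete $\pi$, let
\[
\Good_\pi(D)=\set{u\in U:(\pi[s\mapsto u],D)\text{ is winning for some move }(s,u)}.
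\]
This set may contain users of $D$.

\begin{lemma}\label{lem:closure}
Let $(\pi,D)$ be a position with $\pi$ incomplete. Put $D_0=D$, and put $D_{i+1}=D_i\cup\Good_\pi(D_i)$ as long as $|D_i|\le t$. Then $(\pi,D)$ is winning if and only if $|D_i|>t$ for some $i$.
\end{lemma}

\begin{proof}
Let $X\subseteq Y$ and $|Y|\le t$. If a position $(\sigma,X)$ is winning, then so is $(\sigma,Y)$. Indeed, this is trivial when $\sigma$ is complete, and otherwise every set that Player~2 may choose at $(\sigma,Y)$ may also be chosen at $(\sigma,X)$. Therefore $\Good_\pi(X)\subseteq\Good_\pi(Y)$.

By the rules, Player~2 wins from $(\pi,D)$ if and only if there is a set $D'\supseteq D$ with $|D'|\le t$ and $\Good_\pi(D')\subseteq D'$. If such a set exists, monotonicity gives $D_i\subseteq D'$ for all $i$, by induction. Conversely, if no $D_i$ has more than $t$ users, then the sequence becomes constant, and its last value is such a set.
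\end{proof}

\begin{thm}\label{thm:xp}
For any constraints that can be checked in polynomial time, \DEC{} can be solved in time $O^*((kn^2)^k)$, whatever the value of $t$.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:closure} recursively. Each position needs at most $t+1\le n$ evaluations of $\Good_\pi$. Each evaluation makes at most $kn$ recursive calls, and the recursion has depth $k$.
\end{proof}

No such result holds for the static problem unless $\mathrm{P}=\mathrm{NP}$. If two steps must be given to adjacent users of a graph, then the schema is statically $t$-resilient exactly when the graph has no vertex cover of size at most $t$. Deciding this is coNP-hard, even for maximum degree three~\cite{GJS}.

\section{The dichotomies}\label{sec:dich}

\begin{df}
Let $\lambda:U\to[c]$ be a labelling of the users of an organization, and let $\delta:[c]^2\to\Gamma$ be a table. The \emph{exception graph} joins distinct users $u$ and $v$ if
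\[
\chi(u,v)\ne\delta(\lambda(u),\lambda(v))\quad\text{or}\quad\chi(v,u)\ne\delta(\lambda(v),\lambda(u)).
\]
We call $(\lambda,\delta)$ a \emph{$c$-decomposition} if this graph has maximum degree at most $c$. A class is \emph{near-uniform} if, for some $c$, every member has a $c$-decomposition. It is \emph{cellular} if, for some $c$, every member has a $c$-decomposition in which each component of the exception graph has at most $c$ users.
\end{df}

\begin{thm}\label{thm:dyn}
Let $\CC$ be a hereditary class of organizations. If $\CC$ is near-uniform, then \DYN{} and \QUANT{} over $\CC$ are FPT. Otherwise, both are $\mathrm{W[1]}$-hard.
\end{thm}

\begin{thm}\label{thm:dec}
Let $\CC$ be a hereditary class of organizations. Then \DEC{} over $\CC$ is
\begin{enumerate}
\item solvable in time $O^*(2^{O(k^2)})$ if $\CC$ is cellular;
\item $\mathrm{W[1]}$-hard if $\CC$ is not near-uniform;
\item $\mathrm{coW[1]}$-hard, under reductions with polynomial-size advice, in the remaining case. No advice is needed if $\CC$ is defined by finitely many forbidden sub-organizations.
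\end{enumerate}
\end{thm}

Thus \DEC{} is FPT exactly over the cellular classes, unless $k$-\textsc{Clique} has an FPT algorithm with polynomial-size advice. The advice is simply a suitable member of $\CC$. We use it because membership of a hereditary class need not be decidable. Throughout, constants may depend on $\CC$, and no decomposition is supplied with the input.

\subsection{The structure of organizations}

The \emph{distance} between users $u$ and $v$ is the number of users $w$ with $\chi(u,w)\ne\chi(v,w)$. An organization is \emph{$m$-scattered} if it has $m$ users at pairwise distance at least $m$. In a $c$-decomposition, users with the same label are at distance at most $2c+2$. So an organization with a $c$-decomposition is not $(2c+3)$-scattered. We first prove an algorithmic converse.

\begin{lemma}\label{lem:decomp}
For every $m$ there is a $c$ such that a $c$-decomposition of any organization that is not $m$-scattered can be computed in polynomial time.
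\end{lemma}

\begin{proof}
Greedily choose a maximal set $Z$ of users at pairwise distance at least $m$. Then $|Z|<m$, and each user $u$ is at distance less than $m$ from some $z(u)\in Z$. Give $u$ the provisional label $(z(u),(\chi(z,u))_{z\in Z})$.

Let $X$ and $Y$ be classes of this labelling, possibly equal. For $u\in X$ and $v\in Y$, the values $\alpha=\chi(z(u),v)$ and $\alpha'=\chi(u,z(v))$ depend only on $X$ and $Y$. Each $u\in X$ has $\chi(u,v)\ne\alpha$ for fewer than $m$ users $v\in Y$. Likewise, each $v\in Y$ has $\chi(u,v)\ne\alpha'$ for fewer than $m$ users $u\in X$. If $\alpha\ne\alpha'$, then every pair is of one of these two kinds. In that case $|X||Y|\le m(|X|+|Y|)$, so $X$ or $Y$ has at most $2m$ users.

Let $Z'$ be the union of the classes with at most $2m$ users, and append $(\chi(z,u))_{z\in Z'}$ to the label of each $u$. The number of labels is still bounded in terms of $m$. Since $\chi$ records equality, each user of $Z'$ now has a label of its own. If one of two labels belongs to such a user, then $\chi$ is constant on the pairs with those labels, and we let $\delta$ be this constant. For any other two labels, we let $\delta$ be the common value $\alpha=\alpha'$.

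No user of $Z'$ lies on an exception edge. For $u,v\notin Z'$, the table predicts $\chi(z(u),v)$ for the pair $(u,v)$ and $\chi(v,z(u))$ for the pair $(v,u)$. So $uv$ is an exception only if $\chi(u,v)\ne\chi(z(u),v)$, and $u$ has degree less than $m$.
\end{proof}

The next lemma shows that, on a cellular class, the decomposition we compute has small components.

\begin{lemma}\label{lem:components}
If an organization has a $c$-decomposition whose components have at most $c$ users, then the components of each of its $c$-decompositions have at most $c^3(2c+1)$ users.
\end{lemma}

\begin{proof}
Consider the common refinement of the two labellings, which has at most $c^2$ classes. Let $X$ and $Y$ be classes with $|Y|\ge2c+2$, and let $u\in X$. Some $v\in Y\setminus\set u$ is adjacent to $u$ in neither exception graph, so the two tables agree on $(X,Y)$ and on $(Y,X)$. Hence the graphs differ only on pairs within the union of the smaller classes, which has at most $c^2(2c+1)$ users. Changing these pairs merges at most that many components.
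\end{proof}

We now turn to classes without decompositions. The first half of the following proof is a standard argument for matrices with distinct rows (compare~\cite{DOOV,BBW}). The second half makes the outcome constructible.

\begin{lemma}\label{lem:dept}
Let $\CC$ be hereditary and not near-uniform. Then there are $\beta\in\Gamma$ and ${\propto}\in\set{=,\le}$ with the following property. Given $N$, we can construct in time polynomial in $N$ a member of $\CC$ consisting of distinct users $a_1,\dots,a_N$ and disjoint sets $B_1,\dots,B_N$ of $N$ further users each, such that
\[
\chi(a_i,b)=\beta\iff i\propto j\qquad\text{for all }i,j\in[N]\text{ and }b\in B_j.
\]
\end{lemma}

\begin{proof}
Let $N'$ be sufficiently large in terms of $N$, and put $M=|\Gamma|^{N'}$ and $m=N'|\Gamma|^M$. By Lemma~\ref{lem:decomp}, some member of $\CC$ has a set $X_1$ of $M$ users at pairwise distance at least $m$. Partition all users $w$ into cells according to $(\chi(x,w))_{x\in X_1}$, and call a cell \emph{large} if it has at least $N'$ users. The other cells contain fewer than $m$ users in total. Hence any two users of $X_1$ differ on a large cell. Each user of $X_1$ forms a cell by itself, and so lies in no large cell.

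For $j=1,\dots,N'$, choose a large cell $Y_j$ on which the users of $X_j$ do not all agree. Let $X_{j+1}$ consist of the users of $X_j$ with the most frequent value on $Y_j$, and choose $a_j\in X_j\setminus X_{j+1}$. This is possible because $|X_j|\ge|\Gamma|^{N'-j+1}\ge2$. The cells $Y_j$ are distinct, and $a_i$ differs from $a_j$ on $Y_j$ whenever $i>j$. Choose distinct users $b_{j1},\dots,b_{jN'}$ in each $Y_j$.

For $i<i'$ and $l<l'$, colour $(\set{i,i'},\set{l,l'})$ by the matrix of values of $\chi$ on
\[
(a_i,\ a_{i'},\ b_{il},\ b_{il'},\ b_{i'l},\ b_{i'l'}).
\]
The number of colours is bounded. By the product Ramsey theorem~\cite{GRS}, the colouring is constant on $\binom I2\times\binom L2$ for some $I,L\subseteq[N']$ of size $N+1$. Discard the largest index of $I$ and of $L$, and keep the users $a_i$ and $b_{il}$ with the remaining indices. Any pair of them extends to a sextuple as above, using a discarded index where a second index is missing. So the value of $\chi$ on the pair is determined by the matrix, the kinds of the two users ($a$ or $b$) and the order of their indices.

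There are finitely many matrices, so one of them occurs for infinitely many $N$. By heredity, it describes a member of $\CC$ for every $N$, and we build it into the algorithm. Let $\beta=\chi(a_i,b_{il})$. We know that $\chi(a_{i'},b_{il})\ne\beta$. We take $\propto$ to be $\le$ if $\chi(a_i,b_{i'l})=\beta$, and $=$ otherwise.
\end{proof}

An \emph{$M$-path} is an organization with a decomposition whose exception graph is a path on $M$ users.

\begin{lemma}\label{lem:path}
Let $\CC$ be hereditary and near-uniform, but not cellular. Then there is a $c$ such that, for every $M$, the class $\CC$ contains an $M$-path with at most $c$ labels. If $\CC$ is defined by finitely many forbidden sub-organizations, then such a path can be constructed in time polynomial in $M$.
\end{lemma}

\begin{proof}
For a suitable constant $c$, fix a $c$-decomposition of each member. The components are arbitrarily large and have bounded degree, so they contain arbitrarily long shortest paths. These paths are induced, and we remove all other users. The second statement is proved in Appendix~\ref{app:path}.
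\end{proof}

\subsection{Fixed-parameter tractability results}

\begin{lemma}\label{lem:dynalg}
\DYN{} and \QUANT{} are FPT over every near-uniform class.
\end{lemma}

\begin{proof}
Compute a $c$-decomposition by Lemma~\ref{lem:decomp}. For $X\subseteq U$, let $N_r(X)$ be the set of users joined to $X$ by a path of length at most $r$ in the exception graph. We regard it as a sub-organization whose users are annotated with their labels, roles and authorizations. Isomorphisms of such structures preserve the exception graph. We write $N_r(\pi)$ when $X$ is the image of a partial plan $\pi$.

Let $r_0=0$ and $r_{j+1}=3r_j+1$. If $\pi$ has $j$ unexecuted steps, its \emph{key} is its domain together with the isomorphism type of $N_{r_j}(\pi)$, in which each $\pi(s)$ is marked by $s$. We claim that partial plans with the same key have the same winner and the same value $V$. The proof is by induction on $j$ and uses the bijection argument for Hanf locality~\cite{HLN}. For $j=0$, the key determines every atom of every constraint.

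Suppose that $\pi$ and $\pi'$ have $j+1$ unexecuted steps and the same key. Put $r=r_j$, and let $f:N_{3r+1}(\pi)\to N_{3r+1}(\pi')$ be an isomorphism with $f\circ\pi=\pi'$. The \emph{type} of a user $u$ is the isomorphism type of $N_r(u)$ rooted at $u$. The map $f$ sends $X=N_{2r+1}(\pi)$ onto $X'=N_{2r+1}(\pi')$ and preserves the types of the users in $X$. So $U\setminus X$ and $U\setminus X'$ have equally many users of each type, and $f|_X$ extends to a permutation $g$ of $U$ that preserves types. In particular, $g$ preserves authorizations and absence probabilities.

Let $(s,u)$ be a move. We show that $\pi[s\mapsto u]$ and $\pi'[s\mapsto g(u)]$ have the same key. If $u\in X$, a restriction of $f$ is the required isomorphism. If $u\notin X$, then $N_r(\pi)$ and $N_r(u)$ are disjoint and no exception edge joins them, so the labels determine $\chi$ between them. The same holds for $N_r(\pi')$ and $N_r(g(u))$. We can therefore combine the restriction of $f$ to $N_r(\pi)$ with a rooted isomorphism $N_r(u)\to N_r(g(u))$. The claim now follows from~\eqref{eq:dyn},~\eqref{eq:quant} and the induction hypothesis.

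A key involves at most $k(c+1)^{3^k}$ users. So the number of keys, and the time to compare two of them, are bounded by a computable function of $k$. We evaluate~\eqref{eq:dyn} or~\eqref{eq:quant} recursively, expanding only one partial plan for each key. If $Q$ is the product of the denominators of the $\theta_u$, then every value is a multiple of $Q^{-k}$ in $[0,1]$, and so has polynomially many bits.
\end{proof}

For the decremental game we use the fact that the strategy of Lemma~\ref{lem:closure} never breaks a symmetry. A \emph{symmetry} of a position $(\pi,D)$ is a permutation of $U$ that fixes every user in the image of $\pi$ and preserves $\chi$, $D$, every role, and $A(s)$ for every unexecuted step $s$.

\begin{lemma}\label{lem:sym}
Suppose that, for each position $(\pi,D)$ with $j$ unexecuted steps, we can compute in polynomial time a partition of $U\setminus D$ into at most $m_j$ classes, such that any user can be mapped to any other user of its class by a symmetry. Then \DEC{} can be solved in time $O^*\bigl(\prod_{j=1}^k km_j(m_j+1)\bigr)$.
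\end{lemma}

\begin{proof}
A symmetry $g$ of $(\pi,D)$ maps the plays from $(\pi[s\mapsto u],D)$ bijectively to the plays from $(\pi[s\mapsto g(u)],D)$, and it preserves their outcomes. So $g$ preserves $\Good_\pi(D)$. By induction, it preserves every set $D_i$ of Lemma~\ref{lem:closure}. Thus $D_{i+1}\setminus D_i$ is a union of classes, and we find it by testing one user from each class. There are at most $m_j+1$ iterations, each with at most $km_j$ recursive calls.
\end{proof}

\begin{lemma}\label{lem:decalg}
\DEC{} over a cellular class can be solved in time $O^*(2^{O(k^2)})$.
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:decomp} and~\ref{lem:components}, we can compute a decomposition with boundedly many labels and components of bounded size. Given $(\pi,D)$, annotate each user $u$ with its label, roles and authorizations, with the set $\pi^{-1}(u)$, and with whether $u\in D$. Put $u$ and $v$ in the same class if some isomorphism between their annotated components maps $u$ to $v$. There are $2^{O(k)}$ classes.

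If the two components coincide, extend the isomorphism by the identity. If they differ, exchange them by the isomorphism and its inverse, and fix all other users. Either permutation is a symmetry, because the labels determine $\chi$ between different components. Now apply Lemma~\ref{lem:sym}.
\end{proof}

\subsection{Hardness results}

Both reductions start from the following problem.

\begin{center}
\fbox{\begin{tabular}{@{}lp{0.76\linewidth}@{}}
\multicolumn{2}{@{}l}{\VS}\\
\emph{Input:} & Non-empty lists $L_1,\dots,L_p$ of vectors of $q\ge2$ positive integers, and an integer $\tau\ge2$, all in unary\\
\emph{Parameter:} & $p+q$\\
\emph{Question:} & Are there $v^1\in L_1,\dots,v^p\in L_p$ with $\sum_{i}v^i_j\ge\tau$ for every $j\in[q]$?
\end{tabular}}
\end{center}

\VS{} is W[1]-hard by a routine reduction, which we include in Appendix~\ref{app:vs}. In our first construction, Player~1 selects the vectors.

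\begin{lemma}\label{lem:hard1}
Let $\CC$ be hereditary and not near-uniform. Then \DYN{} and \DEC{} over $\CC$ are $\mathrm{W[1]}$-hard, even without roles. \QUANT{} over $\CC$ is also $\mathrm{W[1]}$-hard.
\end{lemma}

\begin{proof}
Take an instance of \VS{} with largest entry $w$ and lists of length at most $\ell$. We use the organization of Lemma~\ref{lem:dept}, with $N$ a sufficiently large polynomial in the input size. Say that $a$ \emph{sees} $b$ if $\chi(a,b)=\beta$. Let $K=0$ if $\propto$ is $=$, and let $K=\ell w$ if $\propto$ is $\le$. Put
\[
t=\tau+pK-1.
\]
Choose disjoint runs $H_1,\dots,H_p$ of consecutive users among $a_2,\dots,a_{N-1}$. The run $H_i$ consists of $t+1$ consecutive users for each vector of $L_i$, and $v(a)$ denotes the vector represented by $a$.

We next choose pairwise disjoint sets $P_{ij},Q_{ij}\subseteq B_1\cup\dots\cup B_N$, for $i\in[p]$ and $j\in[q]$, such that every $a\in H_i$ satisfies
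\begin{equation}\label{eq:count}
\bigl|\set{b\in P_{ij}:a\text{ sees }b}\bigr|+\bigl|\set{b\in Q_{ij}:a\text{ does not see }b}\bigr|=v(a)_j+K.
\end{equation}
If $\propto$ is $=$, then $Q_{ij}$ is empty and $P_{ij}$ contains $v(a_x)_j$ users of $B_x$ for each $a_x\in H_i$.

If $\propto$ is $\le$, then the only change in passing from $a_x$ to $a_{x+1}$ is that $B_x$ ceases to be seen. Consider each pair $a_x,a_{x+1}\in H_i$. If the $j$th coordinate falls by $d$, put $d$ users of $B_x$ in $P_{ij}$. If it rises by $d$, put $d$ users of $B_x$ in $Q_{ij}$. The left side of~\eqref{eq:count} now differs from $v(a)_j$ by a constant. At the first user of $H_i$ the left side equals $|P_{ij}|\le\ell w$, so the constant is at most $K$. We raise it to $K$ by adding users of $B_N$ to $P_{ij}$.

Finally, add $t+1$ users of $B_1$ to each $P_{ij}$. If $\propto$ is $\le$, also add $t+1$ users of $B_N$ to each $Q_{ij}$. These users contribute nothing to~\eqref{eq:count}.

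The workflow has steps $x_1<\dots<x_p$ with $A(x_i)=H_i$, followed by $q$ blocks, one after another. Block $j$ consists of pairwise incomparable steps $y^+_{ij}$ and $y^-_{ij}$ for $i\in[p]$, with $A(y^+_{ij})=P_{ij}$ and $A(y^-_{ij})=Q_{ij}$. We omit the steps $y^-_{ij}$ if $\propto$ is $=$. There is one constraint for each $j$:
\[
\text{for some $i$, either $\pi(x_i)$ sees $\pi(y^+_{ij})$ or $\pi(x_i)$ does not see $\pi(y^-_{ij})$.}
\]
Once the steps $x_i$ are executed, call a user \emph{useful for $j$} if it is counted in~\eqref{eq:count} with $a=\pi(x_i)$, for some $i$. The $j$th constraint holds exactly when block $j$ receives such a user. The number of these users is
\[
n_j=pK+\sum_{i}v(\pi(x_i))_j,
\]
and $n_j>t$ if and only if $\sum_iv(\pi(x_i))_j\ge\tau$.

Suppose that $v^1,\dots,v^p$ is a solution. In the dynamic game, Player~1 gives $x_i$ to a representative of $v^i$, one of whom is available. In the first round of block $j$ some useful user is available, and she executes that user's step. She can complete the block, since each step has more than $t$ authorized users. So the schema is dynamically, and hence decrementally, $t$-resilient.

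Suppose that there is no solution. Player~2 removes nobody until all the $x_i$ are executed. Then $n_j\le t$ for some $j$, and he permanently removes the users that are useful for $j$. So the schema is $t$-resilient in neither sense.

For \QUANT, declare the sets $P_{ij}$ and $Q_{ij}$ to be roles. Replace block $j$ by a single step, authorized for $\bigcup_i(P_{ij}\cup Q_{ij})$, which must receive a user that is useful for $j$. The roles allow us to write this as a constraint. Users holding a role are absent with probability $\theta=1/(2q)$, and the others are never absent. So that there are at least as many steps as roles, we begin the workflow with $2pq$ unconstrained steps authorized for $H_1$. After the $x_i$ are executed, the optimal probability of winning is $\prod_j(1-\theta^{n_j})$. This is at least $1-q\theta^{t+1}=1-\theta^t/2$ if every $n_j$ exceeds $t$, and at most $1-\theta^t$ otherwise.
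\end{proof}

On a path, a move of Player~1 affects only a bounded neighbourhood, so the previous construction is unavailable. We let Player~2 select the vectors instead. Each vector is a long chain of users, and the threat of a local test forces him to keep or remove each chain as a whole. This works because his removals are permanent.

\begin{lemma}\label{lem:hard2}
Let $\CC$ be hereditary and near-uniform, but not cellular. Then the complement of \VS{} has a parameterized reduction to \DEC{} over $\CC$, provided that the reduction is given one path from Lemma~\ref{lem:path}, of length polynomial in the input size.
\end{lemma}

\begin{proof}
We declare the label classes of the path to be roles. Adjacency in the exception graph can then be expressed in constraints.

For each $i\in[p]$ and $v\in L_i$, take a subpath of $\sum_jv_j\ge2$ users, called a \emph{chain}. The chains are pairwise disjoint and non-adjacent, and their union is $P$. Partition $P$ into sets $P_1,\dots,P_q$ so that the chain of $v$ has $v_j$ users in $P_j$. Let $H_i$ contain one end of each chain for $L_i$. Put
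\[
t=|P|-2.
\]
Outside $P$, choose disjoint sets $Z,F,G_1,\dots,G_q$, where $Z$ has $\tau-2$ users and each of the others has $t+1$. The sets $P_j$, $H_i$, $G_j$, $Z$ and the set of all ends of chains are further roles.

For $u\in P$, let $\Near(u)$ consist of the neighbours of $u$ in its chain, together with $u$ itself if $u$ is an end. Thus $|\Near(u)|=2$. The steps are
\[
x_1<x_1'<\dots<x_p<x_p'<z<y,
\]
with
\[
A(x_i)=A(x_i')=H_i\cup F,\qquad A(z)=P\cup G_1\cup\dots\cup G_q,\qquad A(y)=P\cup Z\cup F.
\]
We precede them by $O(p+q)$ unconstrained steps authorized for $F$, so that there are at least as many steps as roles. Every step has more than $t$ authorized users, so Player~1 can always move. The only constraint says that at least one of the following holds:
\begin{enumerate}
\item[(a)] for some $i$, the users $\pi(x_i)$ and $\pi(x_i')$ are distinct members of $H_i$;
\item[(b)] $\pi(z)\in P$ and $\pi(y)\in P\setminus\Near(\pi(z))$;
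\item[(c)] for some $j$, we have $\pi(z)\in G_j$ and $\pi(y)\in(P\setminus P_j)\cup Z$.
\end{enumerate}
We show that Player~2 wins if and only if the instance of \VS{} has a solution.

Suppose that it has one, and let $Y$ be the union of the $p$ selected chains. Player~2 begins by removing $P\setminus Y$, which has at most $t$ users. This rules out~(a). If Player~1 gives $z$ to a user $u\in P$, then $u\in Y$ and so $\Near(u)\subseteq Y$. He enlarges the removed set to $P\setminus\Near(u)$, which has exactly $t$ users, and wins. If she gives $z$ to a user of $G_j$, he enlarges it to $(P\setminus(Y\cap P_j))\cup Z$. This set has at most $|P|-\tau+(\tau-2)=t$ users, and again he wins.

Now suppose that there is no solution. Player~1 gives $x_i$ to a member of $H_i$ if she can, and then gives $x_i'$ to a different member if she can. If she succeeds for some $i$, she wins by~(a). Otherwise, let $Y$ be the set of users of $P$ who are available when she has to execute $z$. Then $Y$ contains at most one user of each $H_i$.

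If $Y$ is not a union of chains, then some $u\in Y$ has a removed neighbour $u'$ in its chain. She gives $z$ to $u$. To prevent~(b), the removed set would have to contain $(P\setminus\Near(u))\cup\set{u'}$, which has $t+1$ users.

If $Y$ is a union of chains, then it contains at most one chain for each list. Since all entries are positive and there is no solution, $|Y\cap P_j|<\tau$ for some $j$. She gives $z$ to a user of $G_j$. To prevent~(c), the removed set would have to contain $(P\setminus(Y\cap P_j))\cup Z$, which has more than $t$ users. So she wins in both cases.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:dyn} and~\ref{thm:dec}]
Theorem~\ref{thm:dyn} follows from Lemmas~\ref{lem:dynalg} and~\ref{lem:hard1}. The first part of Theorem~\ref{thm:dec} is Lemma~\ref{lem:decalg}, and the second is contained in Lemma~\ref{lem:hard1}. The third follows from Lemmas~\ref{lem:path} and~\ref{lem:hard2}.
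\end{proof}

\subsection{Departments, seniority and teams}\label{sec:examples}

The class of equivalence relations and the class of linear orders contain $m$-scattered members for every $m$. Hence both games are W[1]-hard for Boolean constraints on one linear seniority order. They are also W[1]-hard for class-independent constraints with a single level of departments, although WSP is FPT for those constraints~\cite{ClassInd}. If either the number or the size of the departments is bounded, then the class is cellular and both games are FPT.

Disjoint unions of paths, and graphs of maximum degree three, form near-uniform classes. By Lemma~\ref{lem:components} they are not cellular. Their paths are trivially constructible, so Lemma~\ref{lem:hard2} needs no advice for them.

For comparison, the statement ``every valid plan uses a member of $X$'' is a monadic second-order formula whose length can be bounded in terms of $k$. Equivalence relations, linear orders and unions of paths can all be interpreted in labelled trees. There, the least size of a set satisfying such a formula can be computed in FPT time~\cite{ALS}. Together with the remark after Theorem~\ref{thm:xp}, this gives the static entries of Table~\ref{tab} below the first row.

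\section{User-independent constraints}\label{sec:ui}

UI constraints correspond to organizations with no relations and schemas with no roles. Both games are then FPT, and we can say how the running time depends on $k$.

\subsection{The dynamic and decremental games}

\begin{thm}\label{thm:ui}
With UI constraints and arbitrary $t$, \DYN{} can be solved in time $O^*(2^{k^2/4+O(k\log k)})$, and \DEC{} in time $O^*(2^{k^2+O(k\log k)})$.
\end{thm}

\begin{proof}
Given a partial plan, call the set of unexecuted steps for which a user is authorized the \emph{profile} of that user.

For the dynamic game, the key of $\pi$ consists of its domain, the partition of the domain into blocks of steps with the same user, and the profile of the user of each block. If $\pi$ and $\pi'$ have the same key, then $\pi(s)\mapsto\pi'(s)$ is an injection that preserves profiles. It extends to a permutation of $U$ that preserves profiles, and this permutation carries winning strategies from $\pi$ to $\pi'$. With $j$ unexecuted steps, the profiles in a key occupy at most $j(k-j)\le k^2/4$ bits, and the rest occupies $O(k\log k)$ bits. We evaluate~\eqref{eq:dyn} once for each key, storing the results in a search tree.

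For the decremental game, we use Lemma~\ref{lem:sym}. Each available user in the image of $\pi$ forms its own class, and the other available users are grouped by profile. Exchanging two users of a class is a symmetry. So we may take $m_j=2^j+k$, and the product in the lemma is at most $\prod_{j=1}^kk(k+2)^24^j=2^{k^2+O(k\log k)}$.
\end{proof}

The Strong Exponential Time Hypothesis (SETH) asserts that for every $\varepsilon>0$ there is a $d$ such that $d$-SAT on $N$ variables cannot be solved in time $O^*(2^{(1-\varepsilon)N})$. The Exponential Time Hypothesis (ETH) asserts that 3-SAT cannot be solved in time $O^*(2^{\varepsilon N})$ for some $\varepsilon>0$ (see~\cite{IPZ}).

\begin{thm}\label{thm:seth}
Assume SETH and let $\varepsilon>0$. Then neither \DYN{} nor \DEC{} with UI constraints can be solved in time $O^*(2^{(1/4-\varepsilon)k^2})$, even if the steps are linearly ordered.
\end{thm}

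\begin{proof}
Take a $d$-CNF formula with $N$ variables and $2\le m\le N^{O(d)}$ clauses. In the game we construct, Player~1 commits to an assignment, Player~2 chooses a clause, and she must reveal a part of her assignment that satisfies it.

Let $a=\lceil\sqrt N\rceil$, and split the variables into $a$ groups of size at most $a$. Let $b$ be the least even integer with $\binom b{b/2}\ge2^a$, so that $b=a+O(\log a)$. For each group $i$, fix a surjection from the $(b/2)$-subsets $J$ of $[b]$ onto the assignments of the group. We say that $(i,J)$ \emph{satisfies} a clause if the corresponding assignment makes one of its literals true. Let $t=\lceil\log_2m\rceil$, and fix a surjection $I\mapsto c_I$ from the $t$-subsets of $[2t]$ onto the clauses.

The steps, in order, are
\[
x_1,\dots,x_a,\quad h_1,\dots,h_{2t},\quad z_1,\dots,z_t,\quad y_1,\dots,y_b.
\]
For each pair $(i,J)$ there are $t+1$ users, authorized exactly for $x_i$ and the steps $y_j$ with $j\in J$. There are $3t$ \emph{helpers}, authorized for all steps other than the $x_i$, and $t+1$ \emph{fillers}, authorized for the steps $y_j$. The constraint is the conjunction of three conditions.
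\begin{enumerate}
\item The users $\pi(h_1),\dots,\pi(h_{2t})$ are distinct.
\item The users $\pi(z_1),\dots,\pi(z_t)$ are distinct, and each is one of the $\pi(h_l)$.
\item Let $I$ be the set of indices $l$ for which $\pi(h_l)$ performs none of $z_1,\dots,z_t$. For some $i$, the set
\[
J=\bigl\{j:\pi(y_j)\in\set{\pi(x_i)}\cup\set{\pi(h_l):l\in I}\bigr\}
\]
has size $b/2$, and $(i,J)$ satisfies $c_I$.
\end{enumerate}
This constraint is UI. By listing all choices of $(I,i,J)$, we can write it as a formula of size $2^{O(k)}$.

Suppose that the formula has a satisfying assignment, encoded by $J_1,\dots,J_a$. In the dynamic game, Player~1 gives $x_i$ to a user for $(i,J_i)$. She can meet the first two conditions, because at each step $h_l$ or $z_l$ at least $t+1$ users are suitable. This determines $I$, and she chooses $i$ such that $(i,J_i)$ satisfies $c_I$. For $j\in J_i$, she gives $y_j$ to one of the $t+1$ users $\pi(x_i)$ and $\pi(h_l)$, $l\in I$, all of whom are authorized. She gives the other steps $y_j$ to fillers. So the schema is resilient in both senses.

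Suppose that the formula is unsatisfiable. Player~2 waits until $h_{2t}$ is executed, and we may assume that the first condition holds. Each $\pi(x_i)$ is a user for some pair $(i,J_i)$, and the assignment so encoded falsifies some clause $c_{I_0}$. He permanently removes the $t$ users $\pi(h_l)$ with $l\in I_0$. The second condition then forces $I=I_0$. For each $i$, the set $J$ in the third condition now contains only indices $j$ with $\pi(y_j)=\pi(x_i)$, so $J\subseteq J_i$. If $|J|=b/2$, then $J=J_i$, and $(i,J)$ does not satisfy $c_I$. So the schema is resilient in neither sense.

We have $k=a+b+3t=(2+o(1))\sqrt N$, and the instance is built in time $2^{O(k)}=2^{o(N)}$. The supposed algorithm would thus solve $d$-SAT in time $2^{(1-4\varepsilon+o(1))N}$ for every $d$.
\end{proof}

The constant $1/4$ in Theorem~\ref{thm:ui} is therefore optimal under SETH. Note that $t$ is only logarithmic in $k$ in this reduction.

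\subsection{Static resiliency}

In classical terms the static problem is the easiest of the three, as it lies in $\Pi_2^p$. When time is measured as a function of $k$, it is the hardest.

\begin{thm}\label{thm:static}
\STAT{} with UI constraints can be solved in time $O^*(2^{O(2^k\log k)})$. Assuming ETH, it cannot be solved in time $O^*(2^{2^{o(k)}})$, even if the only constraint is that at most two users perform all the steps.
\end{thm}

\begin{proof}
The algorithm adapts an argument of Crampton, Gutin and Watrigant~\cite{CGW}. Group the users into at most $2^k$ classes by their authorizations. Users in a class are interchangeable, and a plan uses at most $k$ of them. So a minimal set meeting every valid plan either misses a given class or leaves fewer than $k$ of its users. Up to symmetry there are at most $(k+1)^{2^k}$ such sets, and we test each with the $O^*(2^{k\log_2k})$ algorithm for WSP~\cite{CGKW}.

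Under ETH, \textsc{Vertex Cover} on graphs with $N$ vertices and maximum degree three has no $2^{o(N)}$ algorithm~\cite{IPZ,JoSz}. Given such a graph, we construct $O(\log N)$ independent sets such that every vertex, and every non-adjacent pair, lies in one of them. (The existence of such families is due to Alon~\cite{Alon}.) Greedily partition the vertices into ten classes so that vertices at distance one or two lie in different classes. Two classes $X$ and $Y$ then induce a graph of maximum degree at most one, whose components we number in binary. For each ordered pair $(X,Y)$ and each bit position, take the vertices of $X$ whose component has bit $0$ together with the vertices of $Y$ whose component has bit $1$. These sets and the ten classes have the required property.

Let the users be the vertices and the steps be the independent sets. Authorize $v$ for a step $I$ if and only if $v\notin I$. No user can perform every step, and two users can do so together exactly when they are adjacent. So the schema is statically $t$-resilient if and only if the graph has no vertex cover of size at most $t$. Since $k=O(\log N)$, the supposed algorithm would take time $2^{o(N)}$.
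\end{proof}

\section{Concluding remarks}\label{sec:conc}

We have classified dynamic and decremental resiliency, parameterized by the number of steps, over all hereditary classes of organizations with binary relations. Two structures account for all the hard cases. Many large groups of users that can be told apart make both games hard. Long chains of exceptions make the decremental game hard. In all other cases the number of absences need not be a parameter.

Several questions remain. Lemma~\ref{lem:hard2} uses roles in its constraint, and we have not classified decremental resiliency without roles on classes that are near-uniform but not cellular. The dichotomy for the dynamic game holds with or without them. We have not treated relations of higher arity, where mutual algebraicity and cellularity~\cite{LaTe,BrLa} are the natural candidates for the two boundaries. Nor do we have a dichotomy for static resiliency. Finally, under SETH the best constant in the exponent for decremental resiliency with UI constraints lies between $1/4$ and $1$, and we do not know its value.

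\appendix

\section{Proof of the second part of Lemma~\ref{lem:path}}\label{app:path}

Suppose that every forbidden sub-organization has at most $f$ users, where $f\ge2$. There are finitely many tables, so one table $\delta$ is used by arbitrarily long paths in $\CC$. Encode such a path $u_1,u_2,\dots$, omitting its last user, by the word whose $i$th letter is
\[
(\lambda(u_i),\ \chi(u_i,u_i),\ \chi(u_i,u_{i+1})).
\]
The word and the table determine the organization.

Let $e$ be the size of the alphabet. A sufficiently long word of this kind contains $f$ occurrences of a single word $w$ of length $e^f+f$, any two of them separated by at least one letter. Some factor of length $f$ occurs in $w$ at two positions $i<i'$. Let $w'$ be the infinite word that repeats the letters of $w$ in positions $i,\dots,i'-1$. Every factor of $w'$ of length at most $f$ is a factor of $w$.

The prefix of $w'$ of length $M$, together with $\delta$, defines an $M$-path, which we can construct in polynomial time. Any set of at most $f$ of its users splits into at most $f$ maximal runs of consecutive users. Map these runs to matching factors in different occurrences of $w$. This map preserves $\chi$ within each run, and between different runs $\chi$ is given by $\delta$ on both sides. So every sub-organization with at most $f$ users embeds in a member of $\CC$. None of them is forbidden, and the $M$-path belongs to $\CC$.\qed

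\section{Hardness of \VS}\label{app:vs}

We reduce from \textsc{Multicoloured Clique}, which is W[1]-hard, using the edge representation technique of Fellows \emph{et al.}~\cite{FHRV}. The input is a graph with $g\ge2$ vertex classes, each numbered $1,\dots,N$, and we seek a clique with one vertex in each class. We may assume that any two classes are joined by an edge.

There are two coordinates for each ordered pair $(i,j)$ of distinct classes. There is a list for each class and a list for each unordered pair of classes, so $p=g+\binom g2$ and $q=2g(g-1)$. Vertex $x$ of class $i$ contributes to the list of its class the vector with entries $(x,N-x)$ at $(i,j)$, for every $j\ne i$. An edge between vertex $x$ of class $i$ and vertex $y$ of class $j$ contributes to the list of $\set{i,j}$ the vector with entries $(N-x,x)$ at $(i,j)$ and $(N-y,y)$ at $(j,i)$. All other entries are zero.

Both sums at $(i,j)$ are at least $N$ exactly when the vertex selected in class $i$ is an end of the edge selected for $\set{i,j}$. So all sums are at least $N$ exactly when the selection describes a clique. To make the entries positive, add $1$ to each of them and set $\tau=N+p$.\qed

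\end{document}
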